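# Half-Filled Faces: The Number of Zeros in a Unique Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-negative matrix factorization (NMF) can be unique only if its factors contain zeros. Ge and Zou expressed this through subset separability, a necessary condition that asks for very few zeros. Their algorithm needs many more, enough to span the facets of the unknown simplex. We determine how far the necessary condition can be strengthened, as measured by the number of zeros it forces. If a rank-$r$ factorization $M=AW$ is unique and its factors have $z_A$ and $z_W$ zeros, we show that $\sqrt{z_A}+\sqrt{z_W}\ge\sqrt{r(r-1)}$. We then construct unique factorizations that attain this bound asymptotically along the whole curve. In particular, the least number of zeros in a unique NMF is $r^2/2+O(r)$. This is half the number of free parameters, and half of what first-order rigidity requires. The same estimate holds for the number of zeros that can be guaranteed in a minimum-volume factorization.

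## 1 Introduction

When data are mixtures of a few hidden sources, we want to know whether the data determine the sources. In NMF the data form a non-negative matrix $M\in\mathbb R^{n\times m}$. We write $M=AW$, where $W\in\mathbb R^{r\times m}$ holds the sources, $A\in\mathbb R^{n\times r}$ holds the weights, and both are non-negative. Every invertible $X$ gives another factorization $(AX)(X^{-1}W)$. When $X$ is close to the identity, only the zeros of $A$ and $W$ can prevent this factorization from being non-negative. These zeros usually have a concrete meaning.

**Example 1.** In a topic model, a zero says that a topic never uses some word, or that a document omits some topic.

**Example 2.** In measurements of mixed tissue, a zero says that a sample lacks some cell type, or that a cell type does not express some marker.

How many zeros does uniqueness take? Laurberg et al. (2008) showed that for every $i\ne j$, some row of $A$ must vanish at $j$ but not at $i$, and likewise for the columns of $W$. Ge and Zou (2015) call the condition on $A$ *subset separability*, and prove that it is also necessary for minimal volume. These conditions force $2r$ zeros. To our knowledge, no better bound was known for all unique factorizations.

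The standard sufficient conditions ask for much more. Separability (Donoho and Stodden, 2003), sufficient scattering (Huang et al., 2014), and the hypotheses of Ge and Zou's Face-Intersect algorithm each put at least $r-1$ zeros in every column of $A$. A parameter count suggests the same total, since $X$ has $r^2-r$ parameters apart from scaling.

The closest earlier work is by Krone and Kubjas (2021), who make this count rigorous for *infinitesimally rigid* factorizations, meaning those with no nontrivial first-order motion. Such factorizations have at least $r^2-r+1$ zeros (their Theorem 3.4). They also exhibit a unique factorization that is not infinitesimally rigid (their Example 4.11), so the general question is not settled by their bound.

**Our Results.** We extend subset separability from pairs of vertices to pairs of sets of vertices. The new condition, *cut separability*, is still necessary for uniqueness. For each $1\le h\le r-1$, it rules out a unique NMF with
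$$z_A\le (r-h)^2\qquad\text{and}\qquad z_W\le h^2 .$$
Our main result is that there is a unique NMF with
$$z_A\le (r-h)^2+3r\qquad\text{and}\qquad z_W\le h^2+2r .$$
The least total number of zeros lies between $\lfloor r^2/2\rfloor+2$ and $\lfloor r^2/2\rfloor+4r$. In the balanced example, no facet contains more than $r/2+2$ data points. For $r\ge7$ the data therefore determine the simplex without spanning any of its facets, and the same holds for the transposed factorization.

**Organization.** Section 2 interprets zeros geometrically. Section 3 defines cut separability and gives the lower bounds. Section 4 states the main result, Theorem 4.1, and Sections 5 to 7 describe the three parts of the construction. The body explains the ideas, and the appendix contains the proofs.

## 2 Geometric intuition

Throughout, $M$ has rank $r\ge3$ and no zero row, and every NMF has inner dimension $r$. Any two NMFs of $M$ then have the form $(A,W)$ and $(AX,X^{-1}W)$.

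**Definition 2.1 (unique).** An NMF $M=AW$ is unique if $AX\ge0$ and $X^{-1}W\ge0$ hold only when $X$ is monomial, that is, a permutation matrix times a positive diagonal matrix.

Positive diagonal scalings affect neither zeros nor uniqueness. Using them, we can *normalize* so that all rows of $M$, $A$ and $W$ sum to 1. The rows of $W$ are then the vertices of a simplex that contains the rows of $M$ and lies in the non-negative orthant. Following Ge and Zou, we call any proper face of this simplex a facet.

Let $a_j$ be the number of zeros in column $j$ of $A$. It counts the data points on the maximal facet opposite vertex $j$. Let $w_i$ be the number of zeros in row $i$ of $W$. It counts the walls of the orthant that touch vertex $i$. Thus $z_A=\sum_j a_j$ counts contacts from inside, and $z_W=\sum_i w_i$ counts contacts from outside.

Write $X=I+P$. An inside contact is a linear inequality on one column of $P$. An outside contact is a linear inequality on one row of
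$$X^{-1}-I=-P+P^2-\cdots .$$
Both of our bounds come from the term $P^2$. The lower bound uses motions with $P^2=0$, for which all constraints are linear. The construction uses $P^2$ to block about $r^2/2$ dimensions of motion with one quadratic inequality.

**Conventions.** We write $[r]=\{1,\dots,r\}$, $x_+=\max(x,0)$ and $\langle G,P\rangle=\sum_{i,j}G_{ij}P_{ij}$, with associated norm $\|\cdot\|$. The standard basis vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. A *column condition* is a homogeneous linear equation in the entries of one column of a matrix. A *row condition* is defined in the same way. Lists of conditions may be redundant.

## 3 Cut Separability

Subset separability prevents a vertex from sliding toward another vertex. We also let a whole set $T$ of vertices move at once, in directions spanned by a disjoint set $S$.

**Definition 3.1 (cut-separable).** An NMF $M=AW$ is cut-separable if, for all disjoint non-empty $S,T\subset[r]$, the only matrix $P$ supported on $T\times S$ with
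$$(AP)_{kj}\ge0\ \text{ whenever }A_{kj}=0,\qquad (PW)_{il}\le0\ \text{ whenever }W_{il}=0\tag{1}$$
is $P=0$.

**Example.** Take $P=-e_ie_j^\top$ with $i\ne j$. The second half of (1) always holds. The first half fails exactly when some row $k$ has $A_{kj}=0<A_{ki}$. So cut separability implies subset separability.

**Proposition 3.1.** *Every unique NMF is cut-separable. In a cut-separable NMF, all disjoint non-empty $S,T\subset[r]$ satisfy*
$$\sum_{j\in S}a_j+\sum_{i\in T}w_i\ \ge\ |S||T|+1.\tag{2}$$

Averaging over cuts gives our lower bound.

**Theorem 3.2.** *A cut-separable NMF satisfies*
$$\frac{z_A}{r-h}+\frac{z_W}{h}>r\qquad\text{for every }1\le h\le r-1 .$$
*Moreover, $\sqrt{z_A}+\sqrt{z_W}\ge\sqrt{r(r-1)}$ and $z_A+z_W\ge\lfloor r^2/2\rfloor+2$.*

The same motions have determinant 1, so they also apply to volume minimization. Here minimum volume means the global minimum over normalized NMFs. No uniqueness assumption is needed.

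**Proposition 3.3.** *If a normalized matrix $M$ has an NMF, then it has a minimum-volume NMF with*
$$\sqrt{z_A}+\sqrt{z_W+r}\ge\sqrt{r(r-1)}\qquad\text{and}\qquad z_A+z_W\ge\lfloor r^2/2\rfloor-r .$$

## 4 Unique factorizations with few zeros

Cut separability tests only very special motions, and it yields only half of the parameter count. Nevertheless, the bound is asymptotically correct.

**Theorem 4.1.** *Let $r\ge3$ and $1\le h\le r-1$. There is an entrywise positive rational matrix $M$ of rank $r$, with $O(r^2)$ rows and columns, that has a unique NMF with*
$$z_A=(r-h)(r-h+1)+2r,\qquad z_W=h(h-1)+2r .$$
*Each row of $A$ and each column of $W$ has at most one zero, and*
$$a_j=(r-h+1-j)_++(j-h)_++2,\qquad w_i=(i-r+h-1)_++(h-i)_++2 .$$

**Corollary 4.2.** *The least number of zeros in a unique rank-$r$ NMF lies between $\lfloor r^2/2\rfloor+2$ and $\lfloor r^2/2\rfloor+4r$. As $r\to\infty$, the possible finite limits of $(z_A/r^2,\,z_W/r^2)$ for unique NMFs are exactly the pairs $(x,y)$ with $\sqrt x+\sqrt y\ge1$.*

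The upper bound is smaller than $r^2-r+1$ for every $r\ge10$.

The examples also limit any method that recovers facets as spans of data points. Take $h=\lceil r/2\rceil$, so that every $a_j$ and $w_i$ is at most $r/2+2$. Only the maximal facets contain data points, and spanning one takes $r-1$ points. For $r\ge7$, no facet is spanned, either for $M$ or for $M^\top$.

The shortage of zeros persists under perturbation.

**Proposition 4.3.** *Let $M=AW$ be as in Theorem 4.1. If $M'$ is sufficiently close to $M$, then every NMF of $M'$ has at most $z_A$ zeros in its first factor and at most $z_W$ in its second.*

This covers the products $A'W'$ for a non-empty open set of positive pairs $(A',W')$. So the total in Proposition 3.3 is optimal up to $O(r)$ even for generic inputs.

**Our approach.** We construct a large space of first-order motions, all of which are blocked at second order.

- **From a quadratic form to a factorization.** It suffices to make a form $\langle G,P^2\rangle$ negative definite by imposing row and column conditions on $P$. Each condition costs one zero.
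- **Controlling a triangular matrix.** For strictly triangular matrices, we obtain a definite form by encoding each column as a polynomial. In the balanced case this takes about one condition for every two entries.
- **Combining two triangles.** A rescaling makes the interaction between the upper and lower triangles negligible, so the triangular construction can be used twice.

## 5 From a quadratic form to a factorization

**Definition 5.1 (blocking matrix).** Let $F$ be a linear space of $r\times r$ matrices with zero diagonal. A matrix $G$ blocks $F$ if it has zero diagonal, has positive off-diagonal entries, and satisfies $\langle G,P^2\rangle<0$ for all nonzero $P\in F$.

**Theorem 5.1.** *Let $F$ be the space of zero-diagonal matrices defined by $c_j$ conditions on each column $j$ and $d_i$ conditions on each row $i$. Suppose $G$ blocks $F$. Then some positive rank-$r$ matrix has a unique NMF with $a_j=c_j+1$ and $w_i=d_i+1$.*

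*The factor $A$ has $z_A+r$ rows and the factor $W$ has $z_W+r$ columns, each with at most one zero. If $G$ and the conditions are rational, so are the factors.*

We place the inside contacts so that they average to the columns of $G$, and the outside contacts so that they average to its rows. Adding the averaged inequalities cancels the linear terms and leaves $\langle G,P^2\rangle\ge -O(\|P\|^3)$. This is the prestress argument from the rigidity theory of tensegrities (Connelly and Whiteley, 1996). We then pass from local to global uniqueness by appending positive rows and columns, as in Corollary 4.7 of Krone and Kubjas (2021).

## 6 Controlling a triangular matrix

Let $\mathcal P$ be the space of real polynomials of degree less than $h$. For a tuple $p=(p_1,\dots,p_r)\in\mathcal P^r$, define
$$N_p:\mathcal P\to\mathcal P,\quad N_p\,g=\sum_{j=1}^r g(j)\,p_j,\qquad\qquad E(p)=-\sum_{i,j=1}^r\max(i,j)\,p_j(i)\,p_i(j).$$

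**Lemma 6.1.** *If $N_p=0$ and $p\ne0$, then $E(p)>0$.*

For $h=1$, this is the classical fact that $|x-y|$ is conditionally negative definite (see Schoenberg, 1938). For larger $h$, we write $E(p)$ as the integral of a square, using the truncated powers familiar from spline theory.

The equation $N_p=0$ amounts to $h^2$ conditions, about twice what we can afford. Adding a large multiple of $\operatorname{tr}N_p^2$ to $E$ gives a form that is positive definite on a subspace of codimension at most $\binom h2$. We then find a subspace of dimension $\binom h2$ on which this form vanishes. Orthogonality to that subspace removes all negative directions, and it can be expressed by row conditions.

**Theorem 6.2.** *Let $1\le h\le r-1$. There are a rational strictly lower triangular matrix $H$ and a space $L$ of strictly lower triangular $r\times r$ matrices such that*
$$\langle H,Z^2\rangle>0\qquad\text{for all nonzero }Z\in L .$$
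*Among strictly lower triangular matrices, $L$ is defined by $(r-h+1-j)_+$ rational conditions on each column $j$ and $(i-r+h-1)_+$ rational conditions on each row $i$.*

**Example.** For $r=4$ and $h=2$, the column conditions say that $Z_{ij}=(\lambda-i)(i-j)x_j$ for $i>j$, where $\lambda$ is a fixed constant. The only row condition is $9x_1+4x_2+x_3=0$. The form is
$$-(\lambda-2)x_1x_2-(\lambda-3)(4x_1+x_2)x_3=(\lambda-3)(6x_1+2x_2)^2-x_1x_2,$$
which is positive definite for $\lambda=5$.

## 7 Combining two triangles

The form $\langle G,P^2\rangle$ is a sum over paths $k\to i\to j$. Multiply each $P_{ij}$ by $\epsilon^{|i-j|}$ and each $G_{ij}$ by $\epsilon^{-|i-j|}$. A path then gets weight $\epsilon^{|k-i|+|i-j|-|k-j|}$, so only monotone paths survive as $\epsilon\to0$. A monotone path stays within one triangle of the matrix. Rescalings of this kind are known in algebraic complexity as degenerations (Strassen, 1987).

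**Theorem 7.1.** *Let $1\le h\le r-1$. There is a space of zero-diagonal matrices, blocked by a rational matrix, that is defined by rational conditions with*
$$c_j=(r-h+1-j)_++(j-h)_++1,\qquad d_i=(i-r+h-1)_++(h-i)_++1 .$$

Together with Theorem 5.1, this gives Theorem 4.1.

**Discussion.** Subset separability extends to a necessary condition that forces $r^2/2$ zeros, and no necessary condition can force more than $r^2/2+O(r)$. The exact linear term remains open. Our balanced example has about $r/4$ points on an average maximal facet and about $r/2$ on the fullest. We do not know whether all $a_j$ and $w_i$ can be close to $r/4$. Finally, the construction uses widely separated scales, and we make no claim about its conditioning. It would be interesting to know how many zeros are needed for identifiability under inverse-polynomial noise.

## A Cut separability and minimum volume

*Proof of Proposition 3.1.* Let $P$ be supported on $T\times S$. Since $S$ and $T$ are disjoint, $P^2=0$, so $(I+tP)^{-1}=I-tP$. If $P$ satisfies (1), then $A(I+tP)$ and $(I-tP)W$ are non-negative for small $t>0$. The matrix $I+tP$ has unit diagonal, so it is monomial only if $P=0$. Hence uniqueness implies cut separability.

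The columns of $AP$ outside $S$ vanish, as do the rows of $PW$ outside $T$. So (1) consists of at most $\sum_{j\in S}a_j+\sum_{i\in T}w_i$ nontrivial homogeneous inequalities in $D=|S||T|$ unknowns.

Any system of at most $D$ such inequalities has a nonzero solution. Indeed, take a nonzero vector that satisfies all but one of them with equality, and choose its sign to satisfy the last. This proves (2). ∎

*Proof of Theorem 3.2.* Take $T=[r]\setminus S$ and average (2) over all $S$ of size $h$. We get
$$\frac hr\,z_A+\frac{r-h}{r}\,z_W>h(r-h),$$
which is the first claim.

Next, put each index in $S$ independently with probability $\theta\in(0,1)$. Without its "$+1$", inequality (2) also holds when $S$ or $T$ is empty. Taking expectations gives $\theta z_A+(1-\theta)z_W\ge\theta(1-\theta)r(r-1)$. Therefore
$$r(r-1)\le\inf_{0<\theta<1}\Big(\frac{z_A}{1-\theta}+\frac{z_W}{\theta}\Big)=(\sqrt{z_A}+\sqrt{z_W})^2 .$$

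Finally, take a partition with $|S|=\lfloor r/2\rfloor$, and add (2) for $(S,T)$ to (2) for $(T,S)$. This gives $z_A+z_W\ge2\lfloor r^2/4\rfloor+2=\lfloor r^2/2\rfloor+2$. ∎

*Proof of Proposition 3.3.* The normalized NMFs of $M$ form a compact set, so the minimum volume is attained. Choose a minimizer with the largest total number of zeros. We claim that every partition $(S,T)$ of $[r]$ satisfies
$$\sum_{j\in S}a_j+\sum_{i\in T}(w_i+1)\ge|S||T|.\tag{3}$$

Suppose not. By counting equations, there is a nonzero $P$ supported on $T\times S$ such that $P\mathbf 1=0$, the matrix $AP$ vanishes at the zeros of $A$, and $PW$ vanishes at the zeros of $W$. The factorizations
$$M=(A+tAP)(W-tPW)$$
keep all row sums and all existing zeros. They also keep the volume, since $\det(I-tP)=1$.

As $A$ has full column rank, $AP\ne0$. Its rows sum to zero, so it has a negative entry. Increase $t$ from 0 until a positive entry of one of the factors first reaches zero. This gives a minimizer with more zeros, a contradiction.

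The two bounds follow from (3) as in the previous proof, with $w_i+1$ in place of $w_i$. ∎

## B Detailed analysis for building a factorization

We prove Theorem 5.1 by choosing the contacts, excluding nearby factorizations, and then excluding all others.

**Choosing the contacts.** Write the conditions on column $j$ as $u_k^\top Pe_j=0$ for $1\le k\le c_j$. Since $P_{jj}=0$, we may assume that each $u_k$ vanishes at coordinate $j$. Put $u_0=-\sum_{k\ge1}u_k$, and let $\mathcal A_j$ be the list
$$Ge_j+\tau u_k,\qquad 0\le k\le c_j .$$
For small rational $\tau>0$, each of these vectors is zero at coordinate $j$ and positive elsewhere. Their average is $Ge_j$, and their span contains every $u_k$.

In the same way, the conditions on row $i$ give a list $\mathcal B_i$ of $d_i+1$ vectors. These are zero at coordinate $i$ and positive elsewhere. Their average is $G^\top e_i$, and their span contains the coefficient vectors of the conditions.

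Let $A_0$ have the vectors of all the $\mathcal A_j$ as rows. Let $W_0$ have the vectors of all the $\mathcal B_i$ as columns.

**Lemma B.1.** *There is no sequence of nonzero matrices $P\to0$ with zero diagonal such that $A_0(I+P)\ge0$ and $(I+P)^{-1}W_0\ge0$.*

*Proof.* Suppose there is one, and pass to a subsequence along which $P/\|P\|\to\bar P\ne0$. Put
$$P'=(I+P)^{-1}-I=-P+P^2+O(\|P\|^3).$$
At the zeros of $A_0$ and $W_0$, the hypotheses read
$$a^\top Pe_j\ge0\quad(a\in\mathcal A_j),\qquad e_i^\top P'b\ge0\quad(b\in\mathcal B_i).\tag{4}$$
Averaging within each list and summing over the lists gives $\langle G,P\rangle\ge0$ and $\langle G,P'\rangle\ge0$. Add these two inequalities, divide by $\|P\|^2$, and take the limit. We obtain
$$\langle G,\bar P^2\rangle\ge0.\tag{5}$$

Now divide (4) by $\|P\|$ and take the limit. This gives $a^\top\bar Pe_j\ge0$ and $e_i^\top\bar Pb\le0$. Averaging the first family yields $\langle G,\bar P\rangle\ge0$, while averaging the second yields $\langle G,\bar P\rangle\le0$. So every inequality in both families is an equality.

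By the spanning property of the lists, $\bar P\in F$. Then (5) contradicts the assumption that $G$ blocks $F$. ∎

*Proof of Theorem 5.1.* For $\eta>0$, let $C=I+\eta\mathbf 1\mathbf 1^\top$ and set
$$A=\begin{pmatrix}A_0\\ C\end{pmatrix},\qquad W=\begin{pmatrix}W_0& C\end{pmatrix}.$$
Both factors have rank $r$ and the stated zeros. Since $r\ge3$, each row of $A$ shares a positive coordinate with each column of $W$, so $AW$ is positive. We show that this NMF is unique for all sufficiently small $\eta$. In particular, $\eta$ can be taken rational.

Otherwise, along a sequence $\eta\to0$, there are non-monomial matrices $X$ with $AX\ge0$ and $X^{-1}W\ge0$. The matrices $Y=CX$ and $Y'=X^{-1}C$ are non-negative, and $YY'=C^2\to I$.

Rescale the columns of $X$ by positive numbers so that $\mathbf 1^\top Y=\mathbf 1^\top$. Then $\mathbf 1^\top Y'=\mathbf 1^\top C^2$, so both $Y$ and $Y'$ are bounded. Along a subsequence they converge to non-negative matrices that are inverse to each other. Such matrices are monomial. Hence $X=C^{-1}Y$ converges to a monomial matrix.

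After permuting and positively rescaling its columns, we have $X=I+P$, where $P$ has zero diagonal and $P\to0$. Also $P\neq0$, since $X$ is not monomial. This contradicts Lemma B.1, because $A_0$ and $W_0$ do not depend on $\eta$. ∎

## C Detailed analysis for triangular matrices

### C.1 The polynomial inequality

*Proof of Lemma 6.1.* We have $\max(i,j)=j+(i-j)_+$ and
$$\sum_{i,j}j\,p_j(i)\,p_i(j)=\sum_j j\,(N_pp_j)(j)=0 .$$
Therefore
$$E(p)=-\sum_{i>j}(i-j)\,p_j(i)\,p_i(j).\tag{6}$$

Expand each polynomial at its own index, as $p_j(t)=\sum_{\alpha=0}^{h-1}x_{j\alpha}(t-j)^\alpha$. We claim that
$$\sum_{j=1}^r x_{j\alpha}(t-j)^\alpha=0\qquad\text{for all real }t\text{ and all }0\le\alpha<h.\tag{7}$$
Fix $t$. Taylor's formula gives
$$\alpha!\,x_{j\alpha}=p_j^{(\alpha)}(j)=\sum_{\beta=\alpha}^{h-1}p_j^{(\beta)}(t)\,\frac{(j-t)^{\beta-\alpha}}{(\beta-\alpha)!}.$$
So the left side of (7) is a linear combination of the sums $\sum_j(j-t)^\beta p_j^{(\beta)}(t)$ with $\beta<h$. Such a sum is the $\beta$-th derivative at $t$ of the polynomial $N_p\,g$, where $g(s)=(s-t)^\beta$. It vanishes because $N_p=0$. This proves (7).

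For non-integer $t$, define
$$f_\alpha(t)=\sum_{j<t}x_{j\alpha}(t-j)^\alpha=-\sum_{i>t}x_{i\alpha}(t-i)^\alpha .$$
The two expressions agree by (7), and they show that $f_\alpha$ vanishes outside $[1,r]$. Use the first for $f_\alpha$ and the second for $f_\beta$. The beta integral gives
$$\begin{aligned}\int_{\mathbb R} f_\alpha f_\beta\,dt&=-\sum_{i>j}x_{j\alpha}x_{i\beta}\int_j^i(t-j)^\alpha(t-i)^\beta\,dt\\&=-\frac{\alpha!\,\beta!}{(\alpha+\beta+1)!}\sum_{i>j}x_{j\alpha}x_{i\beta}\,(i-j)^{\alpha+1}(j-i)^\beta .\end{aligned}$$
Compare this with (6), and use $(\alpha+\beta+1)!=\int_0^\infty u^{\alpha+\beta+1}e^{-u}\,du$. We find
$$E(p)=\sum_{\alpha,\beta}\frac{(\alpha+\beta+1)!}{\alpha!\,\beta!}\int_{\mathbb R} f_\alpha f_\beta\,dt=\int_{\mathbb R}\int_0^\infty\Big(\sum_\alpha\frac{f_\alpha(t)\,u^\alpha}{\alpha!}\Big)^2u\,e^{-u}\,du\,dt .$$

This is positive unless every $f_\alpha$ vanishes almost everywhere. Since $p\ne0$, some $x_{j\alpha}$ is nonzero. For that $\alpha$, take the least such $j$. Then $f_\alpha(t)=x_{j\alpha}(t-j)^\alpha\ne0$ on $(j,j+1)$. ∎

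### C.2 Removing the negative directions

Define a symmetric bilinear form on $\mathcal P^r$ by
$$B_\lambda(p,p')=\sum_{i,j=1}^r\big(\lambda-\max(i,j)\big)\,p_j(i)\,p'_i(j).$$
The operator $N_p$ is the sum of the rank-one maps $g\mapsto g(j)p_j$, so $\operatorname{tr}N_p^2=\sum_{i,j}p_j(i)p_i(j)$. Hence
$$B_\lambda(p,p)=\lambda\operatorname{tr}N_p^2+E(p).$$

**Lemma C.1.** *For all sufficiently large $\lambda$, the form $B_\lambda$ is positive definite on a subspace $V\subseteq\mathcal P^r$ of codimension at most $\binom h2$.*

*Proof.* Fix a basis of $\mathcal P$, and let $V$ consist of the $p$ for which the matrix of $N_p$ is symmetric. This imposes $\binom h2$ linear equations, and on $V$ we have $\operatorname{tr}N_p^2=\|N_p\|^2$.

We use the compactness argument behind Finsler's lemma (Finsler, 1937). Suppose that along a sequence $\lambda\to\infty$ there are unit vectors $p\in V$ with $\lambda\|N_p\|^2+E(p)\le0$. Any limit point is a unit vector with $N_p=0$ and $E(p)\le0$. This contradicts Lemma 6.1. ∎

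Fix an integer $\lambda>r$ for which Lemma C.1 holds, and write $B=B_\lambda$. Let $R=\{r-h+1,\dots,r\}$. Let $(\ell_k)_{k\in R}$ be the Lagrange basis of $\mathcal P$ on $R$, so that $\ell_k(k)=1$ and $\ell_k$ vanishes on the rest of $R$.

Define $U\subseteq\mathcal P^r$ to consist of the tuples $u$ with
$$u_j=0\ \ (j\notin R),\qquad u_k\in\operatorname{span}\{\ell_{k'}:k'\in R,\ k'<k\}\ \ (k\in R).$$
Its dimension is $\binom h2$.

**Lemma C.2.** *If $B(p,u)=0$ for all $u\in U$, and $p\notin U$, then $B(p,p)>0$.*

*Proof.* Let $u\in U$. A nonzero product $u_j(i)u_i(j)$ would require $i,j\in R$ with both $i<j$ and $j<i$. So $B(u,u)=0$. It follows that $U\cap V=\{0\}$, and counting dimensions gives $\mathcal P^r=U\oplus V$.

Write $p=u+v$ with $u\in U$ and $v\in V$. Since $p\notin U$, we have $v\ne0$. Therefore
$$0<B(v,v)=B(p,p)-2B(p,u)+B(u,u)=B(p,p).\qquad∎$$

### C.3 Encoding the polynomials in a matrix

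*Proof of Theorem 6.2.* For a strictly lower triangular matrix $Z$, define
$$p_j=\sum_{k\in R}\frac{Z_{kj}}{\lambda-k}\,\ell_k\qquad(j\in[r]).\tag{8}$$
Thus $p_j$ depends linearly on column $j$ alone. Let $L$ be defined by the following two families of conditions.

- *Column conditions:* $Z_{ij}=(\lambda-i)\,p_j(i)$ whenever $j\le i\le r-h$.
- *Row conditions:* $\sum_{j<k}Z_{kj}\,\ell_{k'}(j)=0$ whenever $k,k'\in R$ and $k'<k$.

There are $(r-h+1-j)_+$ conditions on column $j$ and $(k-r+h-1)_+$ on row $k$. Define $H_{kj}=\ell_k(j)/(\lambda-k)$ for $k\in R$ and $j<k$, and $H_{kj}=0$ otherwise. All of these data are rational.

Let $Z\in L$. The column conditions, together with (8) for the rows in $R$, give
$$Z_{ij}=(\lambda-i)\,p_j(i)\qquad\text{for all }i\ge j.\tag{9}$$
In particular, $p_j(j)=0$. By (8), (9) and the strict triangularity of $Z$,
$$\langle H,Z^2\rangle=\sum_{i>j}Z_{ij}\sum_{k\in R,\ k>i}\frac{Z_{ki}\,\ell_k(j)}{\lambda-k}=\sum_{i>j}(\lambda-i)\,p_j(i)\,p_i(j)=\tfrac12B(p,p).$$

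It remains to check the hypotheses of Lemma C.2. The space $U$ is spanned by the tuples $u$ whose only nonzero component is $u_k=\ell_{k'}$, for $k'<k$ in $R$. Since $\ell_{k'}(j)=0$ for $k\le j\le r$, such a tuple satisfies
$$B(p,u)=\sum_{j<k}(\lambda-k)\,p_j(k)\,\ell_{k'}(j)=\sum_{j<k}Z_{kj}\,\ell_{k'}(j)=0 .$$
Finally, if $p\in U$, then $p_j(i)=0$ for all $j\le i\le r$, and (9) gives $Z=0$. So every nonzero $Z\in L$ has $B(p,p)>0$. ∎

## D Detailed analysis for combining two triangles

*Proof of Theorem 7.1.* Take $L$ and $H$ from Theorem 6.2. Let $\Pi$ be the permutation matrix of the reversal $i\mapsto r+1-i$. Write a zero-diagonal matrix as $Z=Z_-+Z_+$, the sum of its strictly lower and strictly upper parts. Let $F_0$ be the space defined by
$$Z_-\in L,\qquad \Pi Z_+\Pi\in L,\qquad \mathbf 1^\top Z_-=0,\qquad Z_+\mathbf 1=0 .$$
Reversal takes columns to columns and rows to rows. The second requirement therefore puts $(j-h)_+$ conditions on column $j$ and $(h-i)_+$ on row $i$. The last two requirements add one condition to each column and each row. The totals are the stated $c_j$ and $d_i$.

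Choose an integer $K>\max_{k,j}|H_{kj}|$ and put
$$\Gamma=K(\mathbf 1\mathbf 1^\top-I)-H-\Pi H\Pi .$$
This matrix has zero diagonal and positive off-diagonal entries.

For $Z\in F_0$, we have $\mathbf 1^\top Z_\pm^2\mathbf 1=0$ and $\operatorname{tr}Z_\pm^2=0$. Also, strictly lower and strictly upper triangular matrices are orthogonal. So for every nonzero $Z\in F_0$,
$$\langle\Gamma,\,Z_-^2+Z_+^2\rangle=-\langle H,Z_-^2\rangle-\langle H,(\Pi Z_+\Pi)^2\rangle<0.\tag{10}$$

For $0<\epsilon<1$, set $P_{ij}=\epsilon^{|i-j|}Z_{ij}$ and $G_{ij}=\epsilon^{-|i-j|}\Gamma_{ij}$. Then
$$\langle G,P^2\rangle=\sum_{k,i,j}\epsilon^{|k-i|+|i-j|-|k-j|}\,\Gamma_{kj}Z_{ki}Z_{ij}.$$
Only terms with $i\ne k$ and $i\ne j$ contribute. For these terms, the exponent is zero when $i$ lies strictly between $k$ and $j$, and is a positive integer otherwise. Hence
$$\langle G,P^2\rangle=\langle\Gamma,\,Z_-^2+Z_+^2\rangle+O(\epsilon)\|Z\|^2,$$
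with an implied constant independent of $Z$ and $\epsilon$. By (10), this form is negative definite on $F_0$ for a sufficiently small rational $\epsilon$.

Fix such an $\epsilon$, and let $F$ be the image of $F_0$ under $Z\mapsto P$. Rescaling entries takes column conditions to column conditions and row conditions to row conditions. So $F$ has the required description, and $G$ blocks it. ∎

*Proof of Theorem 4.1.* Apply Theorem 5.1 to the space from Theorem 7.1. This gives the stated $a_j$ and $w_i$. Summing them yields $z_A=2\binom{r-h+1}{2}+2r$ and $z_W=2\binom h2+2r$. ∎

*Proof of Corollary 4.2.* The lower bounds follow from Proposition 3.1 and Theorem 3.2. For $h=\lceil r/2\rceil$, Theorem 4.1 gives $z_A+z_W=\lfloor r^2/2\rfloor+4r$.

Letting $h/r\to\theta\in[0,1]$ gives the limit $((1-\theta)^2,\theta^2)$. These limits cover the curve $\sqrt x+\sqrt y=1$. Repeating a row of $A$ that contains a zero raises $z_A$ by one and preserves uniqueness. The same holds for columns of $W$ and $z_W$. This gives all points above the curve. ∎

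*Proof of Proposition 4.3.* Suppose there is a sequence of NMFs $A'W'\to M$, each of which violates one of the two bounds. Eventually $A'W'$ has rank $r$, so the columns of $A'$ are nonzero and can be scaled to sum to 1. Then $\mathbf 1^\top W'=\mathbf 1^\top A'W'$, so both factors are bounded.

A subsequence converges to an NMF of $M$. By uniqueness, its factors have exactly $z_A$ and $z_W$ zeros. Every entry that is positive in the limit is eventually positive along the subsequence. So both bounds eventually hold, a contradiction. ∎
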